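\documentclass[a4paper,11pt]{article}
\usepackage[scale={0.8,0.9},centering,includeheadfoot]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\norm}[1]{\lVert#1\rVert}
\def\mm#1{\ensuremath{\boldsymbol{#1}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{A phase transition in prior-preconditioned Krylov sampling for
log-Gaussian Cox processes with a first-order lattice prior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Simpson, Turner, Strickland and Pettitt showed that a Krylov sampler,
preconditioned by the prior, generates Langevin proposals for a log-Gaussian Cox
process in a number of steps that does not depend on the lattice. Their proof
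needs a prior with bounded variance. We determine how far the conclusion
survives for the first-order Gaussian Markov random field on a two-dimensional
torus with $n=4^J$ cells, whose variance is $\frac12\gamma^2\log n+O(1)$. The
state is drawn from the prior, the total intensity and the tolerance are fixed,
and arithmetic is exact. For $\gamma<2$ the number of steps is bounded in
probability and convergence remains super-geometric. For $\gamma=2$ it is
$(\log n)^{1/6+o(1)}$, and for $\gamma>2$ it is $(\log n)^{2/(\gamma+4)+o(1)}$,
with probability tending to one. The lower bounds hold for every vector in the
Krylov subspace. For $\gamma\ge2$, no block circulant preconditioner keeps the
condition number bounded.
\end{abstract}

\paragraph{Keywords:} Gaussian Markov random field; Lanczos algorithm;
Log-Gaussian Cox process; Mesh independence; Gaussian multiplicative chaos;
Lower bound.

\section{Introduction}

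Many Markov chain Monte Carlo (MCMC) schemes for latent Gaussian models draw
proposals whose precision matrix is the prior precision $\mm Q$ plus a curvature
term $\mm H$ from the likelihood. For a log-Gaussian Cox process on a torus,
$\mm Q$ is block circulant and $\mm H$ is the diagonal matrix of cell
intensities. The fast Fourier transform does not diagonalise the sum, but
\citet{STSP} showed that it can still be used. They precondition with $\mm Q$ and
run the Lanczos algorithm. Their Theorem~2 bounds the error after $m$ steps by a
multiple of $(C/m)^m$, with $C$ independent of the number $n$ of cells, so a
proposal costs $O(n\log n)$ operations.

The proof rests on a bound for $\tr(\mm Q^{-1}\mm H)$, which is the prior
variance times the total intensity. It therefore misses the simplest of lattice
priors, the first-order Gaussian Markov random field \citep{RH,BM}, whose
variance grows logarithmically as the lattice is refined. This prior lies just
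outside the hypothesis of the theorem, and it is the natural test of how far the
theorem can be extended.

Existing results do not decide the matter. Polynomials that remove outlying
eigenvalues \citep{AL} give a step count of roughly the cube root of the trace
\citep{SW}, but this is only an upper bound. The lower bounds of \citet{Chewi},
\citet{ZS} and \citet{DEM} concern worst-case matrices. Here $\mm H$ is the
exponential of a draw from the very field that defines $\mm Q$, and we are not
free to choose the spectrum. The continuum version of $\mm Q^{-1}\mm H$ is known
in probability as the Liouville Green operator. When the field's amplitude
$\gamma$ is below $2$, this operator is Hilbert--Schmidt \citep{MRVZ} and obeys
a Weyl law \citep{BW}. For $\gamma\ge2$ there are precise results on the
intensity \citep{DRSVa,DRSVb,MRV,BL}, but we know of none that gives the spacing
of the eigenvalues, which is what a lower bound for a Krylov method requires.

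In this paper we find the growth exponent of the step count for every $\gamma$,
when the state is drawn from the first-order prior and the total intensity is
fixed. Mesh independence holds if and only if $\gamma<2$. The exponent of
$\log n$ is $1/6$ at $\gamma=2$, jumps to nearly $1/3$ immediately above it, and
then decreases as the amplitude grows. The case $\gamma<2$ is a lattice
counterpart of the continuum results just mentioned. The matching bounds for
$\gamma\ge2$ are the main contribution.

Section~\ref{sec:model} describes the model and Section~\ref{sec:main} states
the theorem. Section~\ref{sec:spectrum} gives the two spectral estimates behind
it, Section~\ref{sec:circulant} considers other circulant preconditioners, and
Section~\ref{sec:conclusion} lists what remains open. The longer proofs are in
the appendices.

\section{Motivating example: A Cox process with a first-order prior}
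\label{sec:model}

Let $V=\mathbb Z_N^2$, where $N=2^J$ and $n=N^2$, and let $\mm L$ be the
five-point graph Laplacian of $V$. For a fixed $\gamma>0$, the prior is
\begin{equation}\label{prior}
\mm x\sim N(\mm 0,\mm Q^{-1}),\qquad \mm Q^{-1}=\gamma^2\mm G,\qquad
\mm G=2\pi(\mm L+n^{-1}\mm I)^{-1}.
\end{equation}
With this scaling, $G_{ss}=\log N+O(1)$. The count in cell $s$ is Poisson with
mean $e^{x_0+x_s}$, where $x_0$ is an intercept. The simplified manifold Langevin
proposal for $\mm x$ studied by \citet{STSP} has precision proportional to
$\mm Q+\mm H$, where $\mm H$ is diagonal with
\begin{equation}\label{H}
H_{ss}=e^{x_0+x_s}=\Lambda\,\frac{e^{x_s}}{\sum_{s'\in V}e^{x_{s'}}}.
\end{equation}
Here $\Lambda$ is the total intensity, which we hold fixed as the lattice is
refined.

Drawing $\mm x$ from the prior and fixing $\Lambda$ also describes an MCMC
scheme at equilibrium. Give $x_0$ a flat prior and suppose that $k\ge1$ points are
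observed, in cells $s_1,\dots,s_k$. After changing variables from $x_0$ to
$\Lambda$, the posterior density is proportional to
\[
\Lambda^{k-1}e^{-\Lambda}\cdot\pi(\mm x)\prod_{i=1}^k
\frac{e^{x_{s_i}}}{\sum_s e^{x_s}},
\]
where $\pi$ is the prior density. If the $k$ locations come from the model, then
a posterior draw of $\mm x$ has the prior as its marginal law, and $\Lambda$ is
an independent Gamma$(k,1)$ variable. For fixed $k$, our results apply to such a
draw by conditioning on $\Lambda$.

\section{The cost of the preconditioned Krylov sampler}\label{sec:main}

Given a preconditioner $\mm M=\mm F\mm F^T$, put
$\mm A=\mm F^{-1}(\mm Q+\mm H)\mm F^{-T}$. Let $\mm z\sim N(\mm 0,\mm I)$ be
independent of $\mm x$, and let $\mm u=\mm A^{-1/2}\mm z$, so that
$\mm F^{-T}\mm u$ has precision $\mm Q+\mm H$. The Krylov sampler returns the
Lanczos approximation $\mm u_m$ to $\mm u$, which lies in
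\[
\mathcal K_m(\mm A,\mm z)=\operatorname{span}\{\mm z,\mm A\mm z,\dots,\mm A^{m-1}\mm z\}.
\]
We work in exact arithmetic, set $\mm u_m=\mm u$ once the Lanczos process has
terminated, and write $m_\varepsilon$ for the first $m\ge1$ with
$\norm{\mm u-\mm u_m}\le\varepsilon$. All limits are as $J\to\infty$, and
``w.h.p.'' means with probability tending to one.

\begin{theorem}\label{thm:main}
Fix $\gamma,\Lambda,\varepsilon>0$ and let $\mm Q$, $\mm x$ and $\mm H$ be given
by \eqref{prior} and \eqref{H}. Put
\[
\theta(2)=\frac16,\qquad \theta(\gamma)=\frac{2}{\gamma+4}\quad\text{for }\gamma>2 .
\]
\begin{enumerate}
\item[(i)] Let $\gamma<2$ and $\mm M=\mm Q$. For every $0<p<1$ there is a tight
sequence of random variables $R_n$ such that
$\norm{\mm u-\mm u_m}\le (R_n/m^{p})^m$ for all $m\ge1$. In particular,
$m_\varepsilon$ is tight.
\item[(ii)] Let $\gamma\ge2$ and $\mm M=\mm Q$. Then
$\log m_\varepsilon/\log\log n\to\theta(\gamma)$ in probability.
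\item[(iii)] Let $\gamma\ge2$ and $\mm M=\mm Q+\alpha_n\mm I$, where
$\alpha_n\ge0$ and $n\alpha_n$ is bounded. If $0<\theta'<\theta(\gamma)$, then
w.h.p.\ no vector of $\mathcal K_m(\mm A,\mm z)$ with $m\le(\log n)^{\theta'}$
lies within $\varepsilon$ of $\mm u$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Part (iii) covers the shifted
preconditioners of \citet{STSP}. It shows that neither a bounded shift
$n\alpha_n$ nor a better way of extracting a sample from the subspace lowers the
exponent. The upper bounds are proved through the conjugate gradient residual, so
they also hold when the residual is used as the stopping rule.

The theorem also shows how far a bound in terms of the trace can be improved. For
every state, $\tr(\mm Q^{-1}\mm H)=\Lambda\gamma^2G_{ss}$ is of order $\log n$,
and \eqref{steps} below shows that $O((\log n)^{1/3}\log\log n)$ steps suffice
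w.h.p. Taking $\gamma$ just above $2$ shows that the exponent $1/3$ cannot be
lowered, even for states that are typical under the prior.

\section{Understanding the transition: The preconditioned spectrum}
\label{sec:spectrum}

When $\mm M=\mm Q$ we have $\mm A=\mm I+\mm K$, where $\mm K$ has the same
eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ as
\[
\widetilde{\mm K}=\gamma^2\mm H^{1/2}\mm G\mm H^{1/2}.
\]

The following heuristic explains the exponents, but is not used in the proofs.
For $\gamma>2$ the intensity freezes onto small clusters of cells, the $k$th of
which has mass about $k^{-\gamma/2}$ \citep{BL}. Since $\mm G$ is of order $J$ on
a cluster, we expect $\lambda_k\approx Jk^{-\gamma/2}$. At $\gamma=2$ single cells
are too light to matter. However, the heaviest squares of side $\sqrt N$ have
masses of about $J^{-1/2}/k$, as in a critical cascade \citep{BKNSW}, which
suggests $\lambda_k\approx J^{1/2}/k$. A Krylov method can spend $k$ steps on the
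largest eigenvalues and about $\sqrt{\lambda_k}$ steps on the rest. Balancing the
two gives $k=J^{\theta(\gamma)}$.

For the upper bounds it is enough to control traces of powers of $\mm K$.

\begin{proposition}\label{prop:trace}
In the setting of Theorem~\ref{thm:main}:
\begin{enumerate}
\item[(a)] if $\gamma<2$ and $1<q<4/\gamma^2$, then $\tr\mm K^q$ is tight;
\item[(b)] if $\gamma=2$ and $q>1$, then $\tr\mm K^q\le J^{3q/2-1+o(1)}$ w.h.p.;
\item[(c)] if $\gamma>2$ and $2/\gamma<q\le1$, then $J^{-q}\tr\mm K^q$ is tight.
\end{enumerate}
\end{proposition}

A lower bound needs more than a count of large eigenvalues, since a Krylov method
disposes of a tight cluster in a few steps. We must show that the spectrum has no
wide gaps.

\begin{proposition}\label{prop:gaps}
In the setting of Theorem~\ref{thm:main}, let $\gamma\ge2$. Put $\chi=1/2$ if
$\gamma=2$ and $\chi=1$ if $\gamma>2$. Let $\tau,b>0$ satisfy
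$\tau+\gamma b/2<\chi$. Then w.h.p.\ every $t\in[1,J^\tau]$ lies within
$tJ^{-b}+\log^2J$ of an eigenvalue of $\mm K$.
\end{proposition}

These propositions are proved in Appendices~\ref{app:trace} and~\ref{app:gaps}.
For the second, we cut the torus into $J^{O(1)}$ squares, which changes the
eigenvalues very little. The coarse scales of the field then provide many squares
at a chosen height, and the fine scales create a heavy spot in some of them. A
single Gaussian variable from the intermediate scales moves the top eigenvalue of
each square across the target.

\section{Can another circulant preconditioner help?}\label{sec:circulant}

\citet{STSP} call a preconditioner optimal if the condition number of $\mm A$ is
independent of the mesh. For $\gamma\ge2$ no block circulant matrix has this
property, even one chosen after seeing the state.

\begin{proposition}\label{prop:circ}
In the setting of Theorem~\ref{thm:main}, let $\gamma\ge2$. The infimum of the
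condition number of $\mm A$, over all positive definite $\mm M$ that commute with
the translations of $V$, is $(\log n)^{\chi+o(1)}$ w.h.p.
\end{proposition}

\begin{proof}
Suppose that $c_1\mm M\preceq\mm Q+\mm H\preceq c_2\mm M$. Averaging the first
inequality over translations gives
$c_1\mm M\preceq\mm Q+(\Lambda/n)\mm I\preceq(1+2\pi\gamma^2\Lambda)\mm Q$.
Hence $c_2/c_1\ge(1+\lambda_1)/(1+2\pi\gamma^2\Lambda)$, while $\mm M=\mm Q$
gives condition number at most $1+\lambda_1$. Proposition~\ref{prop:gaps}, with
$\tau$ close to $\chi$, gives $\lambda_1\ge J^{\chi-o(1)}$.
Proposition~\ref{prop:trace}, with $q$ close to $1$, gives
$\lambda_1\le J^{\chi+o(1)}$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For the first-order prior, the mesh independence found by \citet{STSP} outlives
the bounded trace used to prove it, and it ends exactly at $\gamma=2$. This is
largely reassuring. The threshold corresponds to a conditional standard deviation
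of about $2.5$ for each cell given its neighbours, and beyond it the step count
grows slowly.

Several questions remain. We have not shown that the rate in
Theorem~\ref{thm:main}(i) is sharp, and we have not allowed $\Lambda$ to grow with
$n$. Proposition~\ref{prop:circ} concerns condition numbers only: a circulant
matrix tuned to the state might cluster the outlying eigenvalues. Finally, our
lower bounds concern the Krylov subspace. They do not exclude a faster sampler
that treats the heavy squares separately.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Throughout the appendices $\beta=\gamma/2$, so that
$\theta(\gamma)=\chi/(\beta+2)$. Positive constants $c$ and $C$ may change from
line to line and may depend on the fixed parameters, but not on $J$. We write
$\asymp$ for equality up to such constants and $\norm{\cdot}_q$ for the Schatten
norm. This appendix deduces the theorem from Propositions~\ref{prop:trace}
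and~\ref{prop:gaps}.

\paragraph{Upper bounds.}
The polynomials in this part are classical \citep{AL,AK,SW}. Let $\mm M=\mm Q$ and
let $\mm r_m$ be the $m$th conjugate gradient residual for $\mm A\mm y=\mm z$.
Theorem~1 of \citet{STSP}, which comes from \citet{ITS}, states that
$\norm{\mm u-\mm u_m}\le\lambda_{\min}(\mm A)^{-1/2}\norm{\mm r_m}$. Conjugate
gradients minimises the $\mm A^{-1}$-norm of the residual, and
$\mm I\preceq\mm A\preceq(1+\lambda_1)\mm I$. Therefore
\begin{equation}\label{cg}
\norm{\mm u-\mm u_m}\le\norm{\mm r_m}\le(1+\lambda_1)^{1/2}\norm{P(\mm K)\mm z}
\qquad\text{if }\deg P\le m\text{ and }P(-1)=1 .
\end{equation}

For (i), choose $1<q<\min\{2,\beta^{-2},1/p\}$ and, for $m\le n$, take
$P(\lambda)=-\lambda\prod_{i<m}(\lambda_i-\lambda)/(\lambda_i+1)$. On the
spectrum of $\mm K$, the arithmetic--geometric mean inequality gives
\[
|P(\lambda)|\le\lambda\prod_{i<m}\lambda_i\le
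\lambda\,\norm{\mm K}_q^{m-1}(m-1)^{-(m-1)/q}\le
\lambda\,\norm{\mm K}_q^{m-1}e^m m^{-m/q}.
\]
By Proposition~\ref{prop:trace}(a), $\norm{\mm K}_q$ is tight. So are $\lambda_1$
and $\norm{\mm K\mm z}$, because
$\E(\norm{\mm K\mm z}^2\mid\mm x)=\norm{\mm K}_2^2\le\norm{\mm K}_q^2$. Now
\eqref{cg} proves (i).

Next let $q>0$ and $t\ge1$. With $T_k$ the Chebyshev polynomial, take
\[
P(\lambda)=-\lambda\,\frac{T_k(1-2\lambda/t)}{T_k(1+2/t)}
\prod_{\lambda_i>t}\frac{\lambda_i-\lambda}{\lambda_i+1}.
\]
Its degree is at most $1+k+t^{-q}\tr\mm K^q$, and
$|P(\lambda)|\le2\lambda e^{-k/\sqrt t}$ on the spectrum. Since
$\tr\mm K=O(J)$, we have $\lambda_1=O(J)$ and, w.h.p.,
$\norm{\mm K\mm z}\le J^2$. Choosing $k=\lceil3\sqrt t\log J\rceil$ and
$t=(1+\tr\mm K^q)^{2/(2q+1)}$ in \eqref{cg} shows that, w.h.p.,
\begin{equation}\label{steps}
m_\varepsilon\le C(1+\tr\mm K^q)^{1/(2q+1)}\log J .
\end{equation}
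Insert Proposition~\ref{prop:trace}. For $\gamma=2$ the exponent of $J$ is
$(3q/2-1)/(2q+1)$, which tends to $1/6$ as $q\downarrow1$. For $\gamma>2$ it is
$q/(2q+1)$, which tends to $1/(\beta+2)$ as $q\downarrow1/\beta$. This is the
upper bound in (ii).

\paragraph{Lower bounds.}
It remains to prove (iii), which contains the lower bound in (ii). After slightly
increasing $\theta'$, it suffices to treat $m=\lfloor J^{\theta'}\rfloor$. The
matrix $\mm K'=\mm A-\mm I$ is similar to
$\mm M^{-1/2}\mm H\mm M^{-1/2}-\alpha_n\mm M^{-1}$. We have
$\norm{\alpha_n\mm M^{-1}}\le1$, and the positive semidefinite matrix
$\mm H^{1/2}(\mm Q^{-1}-\mm M^{-1})\mm H^{1/2}$ has trace at most
$\Lambda\alpha_n(\mm Q^{-2})_{ss}=O(n\alpha_n)$. By Weyl's inequality, the ordered
eigenvalues of $\mm K'$ and $\mm K$ differ by $O(1)$. Also
$\norm{\mm K'}_1\le(\Lambda+n\alpha_n)\gamma^2G_{ss}=O(J)$, so all but $O(J)$
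eigenvalues of $\mm K'$ lie in $(-1,1]$.

Choose $\theta'<b<\theta(\gamma)$ and apply Proposition~\ref{prop:gaps} with
$\tau=2b$. W.h.p., for every $t$ with $2\log^2J\le\sqrt t\le J^b$, the matrix
$\mm K'$ has an eigenvalue $\mu$ with $|\mu-t|\le2\sqrt t$, and hence with
$|\sqrt\mu-\sqrt t|\le2$. Put $h=J^{b-\theta'}$. For large $J$, each window
\[
h(i-\tfrac12)\le\sqrt\mu\le h(i-\tfrac12)+\sqrt h,\qquad i=1,\dots,m,
\]
then contains at least $\sqrt h/6$ eigenvalues. Given $\mm x$, the coordinates of
$\mm z$ in an orthonormal eigenbasis are independent standard normals. So, except
with probability $(m+1)e^{-c\sqrt h}$, we can pick an eigenvalue $\mu_i$ in each
window and an eigenvalue $\mu_0\in(-1,1]$ whose coordinates all have absolute
value at least $5\varepsilon$.

Consider the Lagrange coefficients
$L_i=\prod_{1\le l\le m,\,l\ne i}(\mu_l-\mu_0)/(\mu_l-\mu_i)$. Replacing $\mu_0$
by $0$ and every other $\mu_l$ by $h^2(l-\frac12)^2$ multiplies the $l$th factor
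by $1+O(h^{-1/2}(l^{-1}+|l-i|^{-1}))$. It therefore multiplies $L_i$ by $1+o(1)$,
uniformly in $i$. After this replacement, the factors with $l>m$ would all exceed
one. Hence, for large $J$,
\[
|L_i|\le(1+o(1))\prod_{l\ge1,\,l\ne i}
\Bigl|1-\frac{(i-\frac12)^2}{(l-\frac12)^2}\Bigr|^{-1}
=\frac{2+o(1)}{\pi(i-\frac12)}\le\frac2i .
\]
The equality follows by differentiating the product formula for $\cos\pi y$ at
$y=i-\frac12$.

Any vector in $\mathcal K_m(\mm A,\mm z)$ is $P(\mm K')\mm z$ with $\deg P<m$, so
that $P(\mu_0)=\sum_{i=1}^mL_iP(\mu_i)$. Put $e_i=P(\mu_i)-(1+\mu_i)^{-1/2}$ for
$0\le i\le m$. Then
\[
2^{-1/2}\le(1+\mu_0)^{-1/2}\le|e_0|+\sum_{i=1}^m\frac2i\Bigl(|e_i|+\frac2{hi}\Bigr)
\le3\Bigl(\sum_{i=0}^me_i^2\Bigr)^{1/2}+\frac7h .
\]
For large $J$ this forces $(\sum_i e_i^2)^{1/2}>1/5$. Our choice of eigenvalues
then gives $\norm{P(\mm K')\mm z-\mm u}>\varepsilon$. \qed

\section{The prior, one scale at a time}\label{app:field}

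Write $|s-s'|$ for the maximum-norm distance on $V$. For $0\le j\le J$, let
$\mathcal D_j$ be the partition of $V$ into $4^j$ dyadic squares of side
$\ell_j=2^{J-j}$. The first lemma is an explicit instance of the polynomial
approach to finite range decomposition \citep{Bau}.

\begin{lemma}\label{lem:decomp}
There are translation invariant positive semidefinite matrices
$\mm C_0,\dots,\mm C_J$ with sum $\mm G$ such that, with $\sigma_j^2=C_j(s,s)$,
\begin{enumerate}
\item[(D1)] $C_j(s,s')=0$ if $|s-s'|\ge2\ell_j$;
\item[(D2)] $v_j:=\sigma_0^2+\dots+\sigma_j^2=j\log2+O(1)$;
\item[(D3)] $0\le\sigma_j^2-C_j(s,s')\le C|s-s'|/\ell_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define polynomials by $f_0=1$ and $f_{k+1}=f_k-4^k\lambda f_k^2$. By induction,
$f_k$ has degree $2^k-1$ and
$f_k(\sin^2\vartheta)=\sin^2(2^k\vartheta)/(4^k\sin^2\vartheta)$. On $(0,1]$ it
follows that
\begin{equation}\label{f}
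0\le f_k\le\min\{1,(4^k\lambda)^{-1}\},\qquad 1-f_k\le4^k\lambda .
\end{equation}
The matrix $\mm P=(\mm L+n^{-1}\mm I)/9$ has spectrum in $(0,1]$. Put
\[
\mm C_0=\tfrac{2\pi}9f_J(\mm P)\mm P^{-1},\qquad
\mm C_j=\tfrac{2\pi}94^{J-j}f_{J-j}(\mm P)^2\quad(1\le j\le J).
\]
The recursion gives $\mm C_0+\dots+\mm C_j=\frac{2\pi}9f_{J-j}(\mm P)\mm P^{-1}$,
which equals $\mm G$ when $j=J$. Property (D1) is vacuous for $j=0$ and follows
from the degree of $f_{J-j}$ otherwise.

The eigenvalues of $\mm P$ are indexed by integer vectors
$\omega\in(-N/2,N/2]^2$. They satisfy $n\lambda_\omega\asymp1+\norm\omega^2$ and
$9n\lambda_\omega=1+4\pi^2\norm\omega^2+O(\norm\omega^4/n)$. In
$v_j=2\pi\sum_\omega f_{J-j}(\lambda_\omega)/(9n\lambda_\omega)$, the bounds
\eqref{f} allow us to replace $f_{J-j}(\lambda_\omega)$ by the indicator of
$\norm\omega\le2^{j-2}$, with error $O(1)$. The remaining sum is
$(2\pi)^{-1}\sum_{0<\norm\omega\le2^{j-2}}\norm\omega^{-2}+O(1)$, which gives (D2).

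Finally, by \eqref{f} the eigenvalues of $\mm C_j/n$ are at most
$C\min\{4^{-j},4^j(1+\norm\omega)^{-4}\}$. Since $0\le1-\cos y\le|y|$,
\[
0\le\sigma_j^2-C_j(s,s')\le\frac{C|s-s'|}N
\sum_\omega\norm\omega\min\{4^{-j},4^j(1+\norm\omega)^{-4}\}
\le\frac{C2^j|s-s'|}{N}. \qedhere
\]
\end{proof}

We may therefore write $\mm x=\gamma\sum_jY_j$ with independent
$Y_j\sim N(\mm 0,\mm C_j)$. Let $i(s,s')$ be the largest $j\le J$ with
$|s-s'|<2\ell_j$. Then $2^{i(s,s')}\asymp N/\max\{|s-s'|,1\}$, and (D1)--(D3) give
\begin{equation}\label{cov}
\sum_{l=g}^jC_l(s,s')=\bigl(\min\{j,i(s,s')\}-g\bigr)_+\log2+O(1).
\end{equation}
By (D3), the increments of $\sum_{l=g}^jY_l$ have variance at most
$C|s-s'|/\ell_j$. For any centred Gaussian field with this property, Dudley's
entropy bound and Gaussian concentration show that its oscillation on a given set
of diameter at most $4\ell_j$ satisfies
\begin{equation}\label{osc}
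\PP(\text{oscillation}>y)\le Ce^{-cy^2}.
\end{equation}
Define
\[
S_j^g(s)=\sum_{l=g}^j\bigl(2Y_l(s)-4\sigma_l^2\bigr),\qquad
w_\beta^g(E)=\sum_{s\in E}e^{\beta S_J^g(s)}\quad(E\subset V),\qquad
Z_\beta=w_\beta^0(V).
\]
Then $H_{ss}=\Lambda e^{\beta S_J^0(s)}/Z_\beta$. By (D2),
$\E e^{S_j^g(s)}\asymp4^{-(j-g)}$.

The next lemma contains all that we take from the theory of multiplicative chaos.
In it, $\beta$ is any fixed positive number.

\begin{lemma}\label{lem:mass}
Let $R$ be a power of two. Let $\phi$ be a centred Gaussian field on an
$R\times R$ lattice square or torus, whose covariance is within a fixed constant
of $\log(R/\max\{|s-s'|,1\})$. Put
\[
\Sigma_\beta=\sum_se^{\beta(2\phi(s)-4\log R)},\qquad
a_\beta(R)=\begin{cases}R^{2(1-\beta)^2},&\beta<1,\\
(\log2R)^{-1/2},&\beta=1,\\(\log2R)^{-3\beta/2},&\beta>1.\end{cases}
\]
Then $\log(\Sigma_\beta/a_\beta(R))$ is tight, uniformly in $R$ and $\phi$. If
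$\beta<1$ and $1<q<\beta^{-2}$, then $\E\Sigma_\beta^q\le Ca_\beta(R)^q$.
\end{lemma}

\begin{proof}
Bounded $R$ is trivial, and a torus splits into four squares, so we consider a
large square. Regard $\phi$ as a piecewise constant field on $[0,1]^2$ and put
$I(\phi)=\int e^{2\beta\phi-2\beta^2\operatorname{Var}\phi}$. Then
$\Sigma_\beta\asymp R^{2(1-\beta)^2}I(\phi)$.

Let $k$ be a smooth, radial, compactly supported covariance function with
$k(0)=1$, and let $\phi'$ be the centred Gaussian field with covariance
$\int_1^Rk(r(s-s'))\,dr/r$. As $R\to\infty$, the variable
$R^{2(1-\beta)^2}I(\phi')/a_\beta(R)$ converges in law to a finite, strictly
positive limit. This is due to \citet{Kah} for $\beta<1$, where the moments of
order $q\in(1,\beta^{-2})$ also stay bounded, to \citet{DRSVa,DRSVb} for
$\beta=1$, and to \citet{MRV} for $\beta>1$.

The covariances of $\phi$ and $\phi'$ differ by $O(1)$. Kahane's convexity
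inequality \citep{Kah} states that $\E f(I(\cdot))$, for convex $f$ of polynomial
growth, increases when the covariance increases pointwise. So there is an
independent mean-one log-normal variable $\Xi$, with fixed law, such that
\[
\E f(I(\phi))\le\E f(\Xi I(\phi')),\qquad \E f(I(\phi'))\le\E f(\Xi I(\phi)).
\]
Take $f(y)=\exp(-tR^{2(1-\beta)^2}y/a_\beta(R))$. Letting $t\to\infty$ in the
first inequality gives tightness away from zero, and letting $t\to0$ in the
second gives tightness away from infinity. The choice $f(y)=y^q$ gives the moment
bound.
\end{proof}

By \eqref{cov}, the lemma applies to $w_\beta^g(D)$ for $D\in\mathcal D_g$, with
$R=\ell_g$. It also applies to the sum of $e^{\beta S_j^0}$ over the lower left
corners of the squares in $\mathcal D_j$, with $R=2^j$.

For the critical case we use the size-biasing, or spine, method
\citep[see][]{Lyons}. Fix $0\le g\le J/4$ and $D\in\mathcal D_g$. Abbreviate
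$w=w_1^g$ and $W=w(D)$, so that $\E W\asymp1$. Let $\PP^*$ be the joint law of the
field and a \emph{root} $s\in D$ that gives the pair the weight
$e^{S_J^g(s)}/\E W$ relative to $\PP$. Given the root, the $Y_l$ remain
independent and Gaussian, with the same covariances and with means
$2C_l(\cdot,s)$. Thus $j\mapsto S_j^g(s)$ is a centred Gaussian random walk. We
write it as $\zeta(t_j)$, where $\zeta$ is a standard Brownian motion and
\[
t_j=4\sum_{l=g}^j\sigma_l^2=4(j-g)\log2+O(1),\qquad t_{g-1}=0.
\]
Let $\zeta^*[t,t']$ be the maximum of $\zeta$ on $[t,t']$. Let $B_j$ be the square
of $\mathcal D_j$ containing the root, and let
$U_j=\{s'\in D:|s-s'|<2\ell_j\}\supset B_j$.

\begin{lemma}\label{lem:root}
Put $\Delta=15\log J$. With $\PP^*$-probability $1-O(J^{-10})$, uniformly in $g$,
we have $\log W\ge\zeta^*[0,t_J]-\Delta$ and, for all $g\le j\le J$,
\begin{gather*}
\zeta^*[t_j,t_J]-\Delta\le\log w(B_j)\le\log w(U_j)\le\zeta^*[t_j,t_J]+\Delta,\\
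\log w(D\setminus U_j)\le\zeta^*[0,t_j]+\Delta .
\end{gather*}
\end{lemma}

\begin{proof}
The shells $E_i=\{s'\in D:i(s,s')=i\}$, for $g\le i\le J$, partition $D$. For each
$i$, each of the following three statements fails with probability $O(J^{-11})$.

First, $S_i^g$ oscillates by at most $\log J$ on $U_i$, and $\zeta$ oscillates by
at most $\log J$ on $[t_{i-1},t_i]$. For $S_i^g$ this follows from \eqref{osc},
since its mean oscillates by $O(1)$ on $U_i$ by (D3). For $\zeta$ it holds because
$t_i-t_{i-1}=O(1)$.

Second, $w_1^{i+1}(E_i)\le J^{11}$. Indeed, by (D1) the fields $Y_l$ with $l>i$
have mean zero on $E_i$. Therefore
$\E^*w_1^{i+1}(E_i)\le16\ell_i^2\cdot C4^{-(J-i)}\le C$, and Markov's inequality
applies.

Third, $w_1^{i+1}(B_i)>J^{-11}$. Summing over the $4^{i-g}$ squares
$B\in\mathcal D_i$ inside $D$ and using the independence of the scales,
\[
\PP^*\bigl(w_1^{i+1}(B_i)\le J^{-11}\bigr)
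=\frac{\E e^{S_i^g(s)}}{\E W}\sum_B
\E\bigl[w_1^{i+1}(B);\,w_1^{i+1}(B)\le J^{-11}\bigr]\le CJ^{-11}.
\]

When all these statements hold, $w(E_i)\le J^{12}e^{\zeta(t_i)}$ and
$w(B_i)\ge J^{-12}e^{\zeta(t_i)}$ for every $i$. The lemma follows, because
$U_j=\bigcup_{i\ge j}E_i$ and $B_i\subset B_j$ for $i\ge j$.
\end{proof}

\section{Proof of Proposition \ref{prop:trace}}\label{app:trace}

\paragraph{Part (c).}
For $q\le1$, Jensen's inequality gives
$(\widetilde{\mm K}^q)_{ss}\le(\widetilde K_{ss})^q$. Hence
$\tr\mm K^q\le CJ^qZ_{q\beta}/Z_\beta^q$. Since $q\beta>1$, the ratio is tight by
Lemma~\ref{lem:mass}.

\paragraph{A bound for $q>1$.}
Split $\mm C_j$ into blocks indexed by $\mathcal D_j$. By (D1), each block row has
at most $25$ nonzero blocks. By the Cauchy--Schwarz inequality, $\mm C_j$ is
therefore at most $25$ times its block diagonal part in the positive semidefinite
order. The diagonal block of $\mm H^{1/2}\mm C_j\mm H^{1/2}$ indexed by $B$ has
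trace $\sigma_j^2\Lambda w_\beta^0(B)/Z_\beta$, and $\sigma_j^2\le C$. The
triangle inequality for $\norm\cdot_q$ now gives
\begin{equation}\label{schatten}
\norm{\mm K}_q\le\frac{C\Phi}{Z_\beta},\qquad
\Phi=\sum_{j=0}^J\Bigl(\sum_{B\in\mathcal D_j}w_\beta^0(B)^q\Bigr)^{1/q}.
\end{equation}

\paragraph{Part (a).}
Let $B\in\mathcal D_j$. Apply Minkowski's inequality conditionally on
$Y_j,\dots,Y_J$, and then Lemma~\ref{lem:mass}, to get
\[
\E w_\beta^0(B)^q\le\E e^{q\beta S_{j-1}^0(s)}\;\E w_\beta^j(B)^q
\le C\,2^{j(2q^2\beta^2-4q\beta)}\ell_j^{2q(1-\beta)^2}.
\]
Summing over $B$ gives at most $C4^{-j(q-1)(1-q\beta^2)}a_\beta(N)^q$. This decays
geometrically in $j$, so $\E\Phi\le Ca_\beta(N)$ by Jensen's inequality. As
$a_\beta(N)/Z_\beta$ is tight, so is $\norm{\mm K}_q$.

\paragraph{Part (b).}
Use Lemma~\ref{lem:root} with $g=0$, so that $W=Z_1$. By the definition of
$\PP^*$,
\begin{align*}
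\E\Bigl[\sum_{B\in\mathcal D_j}w(B)^q;\,W\le1\Bigr]
&=\E W\cdot\E^*\bigl[w(B_j)^{q-1};\,W\le1\bigr]\\
&\le CJ^{-10}+C\,\PP^*\bigl(W\le1,\ w(B_j)\ge J^{-10/(q-1)}\bigr).
\end{align*}
Outside a set of probability $O(J^{-10})$, the last event implies both
$\zeta^*[0,t_j]\le\Delta$ and $|\zeta^*[t_j,t_J]|\le C\log J$. The maximum of a
Brownian motion run for time $t$ has density at most $t^{-1/2}$. By the Markov
property at $t_j$, the display is therefore at most
\[
\frac{C\log^2J}{\sqrt{(j+1)(J-j+1)}}.
\]
Taking $q$th roots and summing over $j$ gives
$\E[\Phi;W\le1]\le CJ^{1-1/q}\log^2J$. By Lemma~\ref{lem:mass},
$W=J^{-1/2+o(1)}$ w.h.p. So \eqref{schatten} gives
$\norm{\mm K}_q\le J^{3/2-1/q+o(1)}$ w.h.p. \qed

\section{Proof of Proposition \ref{prop:gaps}}\label{app:gaps}

Here $\beta\ge1$. Put $(\rho,a)=(\frac12,1)$ if $\beta=1$, and
$(\rho,a)=(\frac{3\beta}2,\frac32)$ if $\beta>1$. In both cases
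\begin{equation}\label{exponents}
\chi=1+\rho-\beta a,\qquad\text{and}\qquad Z_\beta=J^{-\rho+o(1)}\quad\text{w.h.p.}
\end{equation}
For a square $D$, let $\kappa_D^g$ be the largest eigenvalue of
$\mm G^{1/2}\diag(e^{\beta S_J^g}1_D)\mm G^{1/2}$. This is an increasing function
of the diagonal weights and is homogeneous of degree one in them. The diagonal
block of $\widetilde{\mm K}$ indexed by $D$ has largest eigenvalue
$\Lambda\gamma^2\kappa_D^0/Z_\beta$.

We need three lemmas. The first reduces the problem to these blocks.

\begin{lemma}\label{lem:block}
For $1\le g\le J$, let $\widetilde{\mm K}_g$ be the block diagonal part of
$\widetilde{\mm K}$ with respect to $\mathcal D_g$. Then
$\E\norm{\widetilde{\mm K}-\widetilde{\mm K}_g}_2^2\le Cg^2$.
\end{lemma}

\begin{proof}
Let $\partial(s)\ge1$ be the distance from $s$ to the complement of its square. If
$s$ and $s'$ lie in different squares, then
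$|G_{ss'}|\le C+\log(N/\partial(s))$ by \eqref{cov}. Summing over $s'$,
\[
\norm{\widetilde{\mm K}-\widetilde{\mm K}_g}_2^2\le
C\sum_sH_{ss}\bigl(g+\log(\ell_g/\partial(s))\bigr)^2 .
\]
By stationarity, $\E H_{ss}=\Lambda/n$. The fraction of cells with
$\partial(s)\le t\ell_g$ is at most $4t$, and the result follows.
\end{proof}

The second lemma uses the fine scales to create a heavy spot. In the critical case
we do not identify the height $y$ of the spot. Only the product of $e^y$ and the
probability will matter.

\begin{lemma}\label{lem:seed}
For large $J$ and each $g\le J/4$, there is a number
$y\in[-a\log J,\,75\log J]$ such that, for every $D\in\mathcal D_g$,
\[
\PP\bigl(cJe^{\beta y}\le\kappa_D^g\le CJe^{\beta y}\bigr)\ge
\frac{c\,e^{-y}}{J^{a}\log J}.
\]
The constants do not depend on $g$.
\end{lemma}

\begin{proof}
By stationarity it suffices to treat one square $D$. Put $j=\lceil J/2\rceil$. If
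$U\subset D$ has diameter at most $4\ell_j$, then $G_{ss'}\ge cJ$ on $U\times U$
by \eqref{cov}. Writing $w_s=e^{\beta S_J^g(s)}$, the number $\kappa_D^g$ is the
largest eigenvalue of $(\sqrt{w_sw_{s'}}\,G_{ss'})_{s,s'\in D}$. The test vector
$\sqrt w\,1_U$ and the trace give
\begin{equation}\label{twosided}
cJ\,w_\beta^g(U)\le\kappa_D^g\le CJ\,w_\beta^g(D).
\end{equation}

Suppose that $\beta>1$, and take $y=-\frac32\log J$. By Lemma~\ref{lem:mass}, with
probability at least $1/2$ we have $w_\beta^g(D)\le Ce^{\beta y}$ and
$w_{2\beta}^g(D)\ge ce^{2\beta y}$. Some cell then has weight at least
$w_{2\beta}^g(D)/w_\beta^g(D)\ge ce^{\beta y}$. Take $U$ to be that cell in
\eqref{twosided}.

Suppose that $\beta=1$, and use the notation of Lemma~\ref{lem:root}. Consider the
event
\[
\zeta^*[0,t_j]\le1,\qquad\zeta(t_j)\ge-\sqrt J,\qquad
3\Delta\le\zeta^*[t_j,t_J]\le3\Delta+1 .
\]
Both $t_j$ and $t_J-t_j$ are of order $J$. By the reflection principle, the first
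two conditions together have probability at least $cJ^{-1/2}$. Given the path up
to $t_j$, the third asks the absolute value of an $N(0,t_J-t_j)$ variable to lie
in a unit interval inside $[0,2\sqrt J]$. This also has probability at least
$cJ^{-1/2}$.

So with $\PP^*$-probability at least $c/J$, this event and the conclusions of
Lemma~\ref{lem:root} hold together. Then $2\Delta\le\log w(U_j)\le4\Delta+1$ and
$\log w(D\setminus U_j)\le\Delta+1$. In particular, $w(U_j)\ge W/2$ and
$1\le W\le e^{5\Delta}$. Let $\mathcal A$ be the event that some set of diameter
at most $4\ell_j$ carries at least half of $W$. It does not involve the root, so
we have shown that
\[
\E\bigl[W;\,\mathcal A,\ 1\le W\le e^{5\Delta}\bigr]\ge c/J .
\]
By the pigeonhole principle, some integer $y\in[0,5\Delta]$ satisfies
$\PP(\mathcal A,\ e^y\le W\le e^{y+1})\ge ce^{-y}/(J\log J)$. Now apply
\eqref{twosided}.
\end{proof}

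The third lemma counts the high points of the coarse scales, in the manner of
\citet{Dav}. Write $s_B$ for the lower left corner of $B$.

\begin{lemma}\label{lem:count}
Fix $0<d<4\Gamma$ and let $j=\lfloor\Gamma\log_2J\rfloor$. W.h.p.\ there are at
least $J^{d-d^2/(8\Gamma)-o(1)}$ squares $B\in\mathcal D_j$, at mutual distances
at least $\ell_j$, on which $S_j^0=-(d+o(1))\log J$ uniformly.
\end{lemma}

\begin{proof}
Put $\beta'=1-d/(4\Gamma)$ and $v=v_j=\Gamma\log J+O(1)$. By
Lemma~\ref{lem:mass}, the sum $\sum_Be^{\beta'S_j^0(s_B)}$, divided by its mean, is
tight away from zero. The mean is of order $e^{2(1-\beta')^2v}$.

After weighting by $e^{\beta'S_j^0(s_B)}$, the variable $S_j^0(s_B)$ has law
$N(-4(1-\beta')v,\,4v)$. The terms with
$|S_j^0(s_B)+4(1-\beta')v|>v^{2/3}$ therefore contribute a vanishing fraction of
the mean, and by Markov's inequality they can be discarded. Each remaining term is
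at most $\exp(-4\beta'(1-\beta')v+v^{2/3})$. So w.h.p.\ the number of remaining
terms is at least
\[
\exp\bigl(2(1-\beta'^2)v-o(v)\bigr)=J^{d-d^2/(8\Gamma)-o(1)} .
\]
Note that $4(1-\beta')v=d\log J+O(1)$. By \eqref{osc} and a union bound, w.h.p.\
$S_j^0$ oscillates by at most $(\log J)^{2/3}$ on every square of $\mathcal D_j$.
Finally, divide the squares into four classes by the parity of their coordinates,
and keep the class that contains the most remaining terms.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gaps}]
Put
\[
\delta=\frac1{30}\Bigl(\frac{\chi-\tau}\beta-b\Bigr)\in(0,1),\qquad
d^*=78+\rho,\qquad\Gamma=\frac{(d^*)^2}\delta,\qquad\eta=\frac{J^{-b}}4 .
\]
Let $j=\lfloor\Gamma\log_2J\rfloor$ and $g=j+1+\lfloor\delta\log_2J\rfloor$, and
take $y$ from Lemma~\ref{lem:seed}. W.h.p.\ the conclusion of
Lemma~\ref{lem:count} holds for each of the finitely many multiples $d$ of
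$\delta$ in $(0,d^*]$. Condition on a realisation of $Y_0,\dots,Y_j$ for which it
does. We claim that, for large $J$ and each
$r\in[-\rho-\delta,\,\tau-\rho+\delta]$,
\begin{equation}\label{claim}
\PP\bigl(|\log\kappa_D^0-r\log J|>\eta\text{ for all }D\in\mathcal D_g
\bigm|Y_0,\dots,Y_j\bigr)\le\exp(-J^{\delta}).
\end{equation}
All error terms below are uniform in $r$.

\emph{Coarse scales.} Let $d_r=y/\log J+(1-r)/\beta$. By \eqref{exponents} and the
range of $y$,
\[
0<(\chi-\tau-\delta)/\beta\le d_r\le d^*-1 .
\]
Let $d$ be a multiple of $\delta$ in $[d_r,d_r+\delta]$. Lemma~\ref{lem:count}
provides at least $J^{d-\delta-o(1)}$ squares $B$. For each, let $D\subset B$ be
the square of $\mathcal D_g$ that contains $s_B$. By (D1), the restrictions of
$(Y_l)_{l>j}$ to these squares are independent. The variables $\kappa_D^0$ are
therefore conditionally independent.

\emph{Intermediate scales.} Fix one such $D$. Put $\psi=\sum_{j<l<g}Y_l$ and
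$\xi=\psi(s_B)$, whose variance is $\sigma^2=\delta\log J+O(1)$. On $D$, regress
$\psi$ on $\xi$ to obtain $\psi(s)=\nu(s)\xi+\psi'(s)$, with $\psi'$ independent
of $\xi$. By (D3), $1-C/\sigma^2\le\nu(s)\le1$, so $\nu(s)\ge1/2$ for large $J$.
The field $\psi'$ vanishes at $s_B$, and its increments have no larger variance
than those of $\psi$. By \eqref{osc}, $\max_D|\psi'|\le C$ with probability at
least $1/2$. On $D$ we have
\[
S_J^0=S_j^0+2\nu\xi+2\psi'-4\sigma^2+S_J^g ,
\]
where $\xi$, $\psi'$ and $S_J^g$ are independent.

\emph{Hitting the target.} We now average over the single variable $\xi$, a device
familiar from random Schr\"odinger operators \citep{Weg}. Fix $\psi'$ with
$\max_D|\psi'|\le C$, and fix $S_J^g$ in the event of Lemma~\ref{lem:seed}. Write
$\Psi(\xi)=\log\kappa_D^0$. By monotonicity and homogeneity, every difference
quotient of $\Psi$ lies in $[\beta,2\beta]$, and
\[
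\Psi(0)=\log J+\beta y-\beta(d+4\delta+o(1))\log J .
\]
By the choice of $d$, this is within $6\beta\delta\log J$ of $r\log J$. Hence
$|\Psi(\xi)-r\log J|\le\eta$ on an interval of length $\eta/\beta$ inside
$[-7\delta\log J,\,7\delta\log J]$. The density of $\xi$ there is at least
$J^{-49\delta/2-o(1)}$. For large $J$, the interval thus has probability at least
$J^{-b-25\delta}$.

Multiplying the number of squares by the three probabilities, the expected number
of squares that hit the target is at least
\[
J^{d-\delta-o(1)}\cdot\frac12\cdot\frac{ce^{-y}}{J^a\log J}\cdot J^{-b-25\delta}
\ge J^{(1-r)/\beta-a-b-26\delta-o(1)}
\ge J^{(\chi-\tau)/\beta-b-27\delta-o(1)}=J^{3\delta-o(1)} .
\]
Conditional independence now gives \eqref{claim}.

\emph{Conclusion.} Apply \eqref{claim} to an $\eta$-net of values of $r\log J$.
The net has $O(J^b\log J)$ points. So w.h.p., for every $r$ in the stated range,
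some $D\in\mathcal D_g$ satisfies $|\log\kappa_D^0-r\log J|\le2\eta$. By
\eqref{exponents}, w.h.p.\ every $t\in[1,J^\tau]$ satisfies
$tZ_\beta/(\Lambda\gamma^2)=J^r$ for some $r$ in that range. Thus
$\widetilde{\mm K}_g$ has an eigenvalue within $t(e^{2\eta}-1)\le tJ^{-b}$ of $t$.
Since $g=O(\log J)$, Lemma~\ref{lem:block} gives
$\norm{\widetilde{\mm K}-\widetilde{\mm K}_g}_2\le\log^2J$ w.h.p., and Weyl's
inequality completes the proof.
\end{proof}

\end{document}
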